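\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\bH}{\mathbf H}
\newcommand{\bE}{\mathbf E}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bI}{\mathbf I}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bC}{\mathbf C}
\newcommand{\bD}{\mathbf D}
\newcommand{\bG}{\mathbf G}
\newcommand{\bJ}{\mathbf J}
\newcommand{\bT}{\mathbf T}
\newcommand{\bV}{\mathbf V}
\newcommand{\bX}{\mathbf X}
\newcommand{\bS}{\boldsymbol\Sigma}
\newcommand{\hP}{\widehat{\mathbf P}}
\newcommand{\hQ}{\widehat{\mathbf Q}}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
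\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathfrak e}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\prf}[1]{\medskip\noindent\textbf{Proof of #1}\par\smallskip\noindent}

\begin{document}
\title{Exact moment conditions for the convergence\\ of signal subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Singular Spectrum Analysis and related methods estimate the column space of the Hankel matrix of a finite-rank signal by leading singular vectors computed from noisy data. We determine how heavy the tails of the noise may be if this estimate is to converge almost surely as the length $N$ grows. Suppose that the signal has no damped components, that the noise is a causal linear series with i.i.d.\ innovations $\eps_n$ (under mild conditions on centring and on the filter), and that the smaller size of the matrix increases monotonically to infinity. Then convergence holds if and only if $\sum_N\Pb(\eps_0^2>\mu_{\min}(N))<\infty$, where $\sqrt{\mu_{\min}}$ is the least positive singular value of the signal matrix. For sums of sinusoids in i.i.d.\ noise we also find the exact moment conditions for uniform reconstruction with power-law windows and for the iterated-logarithm rate with a fixed window. The latter shows that a third moment, contrary to an earlier statement, is not enough. Convergence in probability is shown to obey different laws for white and coloured noise.
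\end{abstract}

\section{Introduction}

The idea of reading the structure of a time series from the singular vectors of a data matrix underlies Singular Spectrum Analysis (briefly, SSA) \cite{GNZ}, ESPRIT \cite{RK} and single-snapshot MUSIC \cite{LF}. For a single series the scheme is as follows. A signal $x_0,\ldots,x_{N-1}$ governed by a minimal linear recurrent formula (briefly, LRF) of order $d$ is arranged into the $L\times K$ trajectory matrix $\bH=(x_{i+k})$, where $L+K=N+1$. The columns of $\bH$ span the $d$-dimensional \emph{signal subspace}, with orthogonal projector $\bP$. One observes $x_n+\delta e_n$, forms the matrix $\bY=\bH+\delta\bE$, and replaces $\bP$ by the projector $\hP$ onto $d$ leading left singular vectors of $\bY$. The error is measured in the spectral norm:
\[
\Delta_N=\|\hP-\bP\|.
\]

Nekrutkin \cite{N10} studied $\Delta_N$ for fixed $\delta$ and $N\to\infty$ along one infinite realization of the noise. For linear stationary noise whose innovations have three finite moments, he obtained almost sure (briefly, a.s.) convergence, with rates, for exponential, polynomial and oscillating signals, under restrictions on the window or on the exponents. The approach was continued for harmonic noise in \cite{IN,ZN} and applied to the robustness of SSA in \cite{N24}. The role of the window was examined by simulation in \cite{G10}. For random noise the main tool of \cite{N10} is the bound $\|\bE\|=O(\sqrt{N\ln N})$ of \cite{Me,Ad}, which needs a finite variance.

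Our aim is to find out how far the moment assumption of \cite{N10} can be weakened, and to prove that one cannot go further. The answer depends on the window, on the kind of convergence, and on whether the subspace or the signal is wanted. The simplest signal already shows this.

\begin{example}
Let $x_n=\cos(2\pi\omega n+\phi)$ with $0<\omega<1/2$, let $\delta\neq0$, and let $e_n=\eps_n$ be i.i.d.\ copies of a variable $\eps$ with zero mean. Let $2<L\le K$, where $L\asymp N^\beta$ is nondecreasing and $0\le\beta\le1$.

a) $\Delta_N\to0$ a.s.\ if and only if $\Ex|\eps|^{2/(1+\beta)}<\infty$.

b) For $\beta>0$, the SSA reconstruction converges to the signal uniformly and a.s.\ if and only if $\Ex|\eps|^{1/\beta}<\infty$.

c) For $\beta=0$, $\Delta_N=O(\sqrt{\ln\ln N/N})$ a.s.\ if and only if $\Ex\,[\eps^4/\ln\ln(16+|\eps|)]<\infty$.

d) $\Delta_N\to0$ in probability with no further assumption. This fails for red noise $e_n=\rho e_{n-1}+\eps_n$ with any $\rho\in(0,1)$. If $\eps$ is symmetric $\alpha$-stable, $1<\alpha<2$ and $0<\beta<2/\alpha-1$, then for this noise $\Delta_N\to1$ in probability.
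\end{example}

Assertion a) is a case of our main result, Theorem \ref{th:main}, which covers every finite-rank signal without damped components. Behind it is a dichotomy for random Hankel matrices: either $\bE$ is a.s.\ negligible on the scale of the weakest component of the signal, or infinitely often the \emph{last innovation alone} outweighs both this component and all the rest of the noise. Assertion c) shows that \cite[Proposition 3.5]{N10}, which claims this rate under a third moment, needs a stronger hypothesis. (Numbers refer to the arXiv version of \cite{N10}.)

Several neighbouring facts are known. Our dichotomy is a matrix analogue of results of Feller \cite{Fe} and Kesten \cite{Ke} on sums with infinite mean. For oscillating signals and $L\asymp K$, the sufficiency of one moment can be derived from the uniform Wiener--Wintner theorem \cite{As}. Karabash and Prestin \cite{KP} constructed strongly consistent frequency estimates of a different kind under $\Ex|\eps|\ln^+|\eps|<\infty$. For fixed lags and regularly varying tails, the behaviour of sample covariances that lies behind d) is due to Davis and Resnick \cite{DR}; see \cite{SS} for related signal processing problems. To our knowledge, the necessary and sufficient conditions below, with their dependence on the window, are new.

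Section \ref{s:gen} contains the assumptions and two deterministic lemmas. Section \ref{s:as} treats a.s.\ convergence and its rate, and Section \ref{s:pr} treats convergence in probability. Recurrent formulas and SSA reconstruction are considered in Section \ref{s:app}. Proofs are collected in Appendix 1. They rely on the results on random trajectory matrices in Appendix 2, which can be read independently.

\section{Signal subspaces and their perturbations}\label{s:gen}

\subsection{Signals, noise series and windows}

The signal is a nonzero real series with minimal LRF $x_n=\sum_{k=1}^db_kx_{n-k}$, $b_d\ne0$. Thus
\[
x_n=\sum_{z\in Z}q_z(n)z^n,
\]
where $Z$ is the set of characteristic roots, and the root $z$ has multiplicity $\deg q_z+1$. The signal is \emph{undamped} if $|z|\ge1$ for all $z\in Z$. It is \emph{oscillating} if all $|z|=1$ and all $q_z=A_z$ are constants.

Let $\eps,\eps_n$ $(n\in\mathbb Z)$ be i.i.d. A \emph{linear noise} is a series
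\[
e_n=\sum_{j\ge0}c_j\eps_{n-j},\qquad c_0=1,
\]
that satisfies one of the following two conditions:
\begin{itemize}
\item $\Ex|\eps|<\infty$, $\Ex\eps=0$ and $\sum_j\sqrt j\,|c_j|<\infty$;
\item $\Ex|\eps|=\infty$ and only finitely many $c_j$ are nonzero.
\end{itemize}
The case $e_n=\eps_n$ is called \emph{white noise}. So white noise is any i.i.d.\ series that is centred whenever it is integrable. In \cite{N10} the filter may be two-sided and merely summable. Our class is narrower in this respect, but it contains all causal ARMA series with centred i.i.d.\ innovations.

Throughout, $\delta\ne0$ is fixed, $L=L(N)$ is nonrandom, and
\[
M=M_N=\min(L,K)>d
\]
for large $N$. Note that $NM/2\le LK\le NM$. Ties among singular values of $\bY$ are resolved by any measurable rule. We write $\bP_0=\bI-\bP$, denote by $\mu_{\min}=\mu_{\min}(N)$ the least positive eigenvalue of $\bH\bH\T$, and denote by $\ee_n$ the last coordinate vector of $\mathbb R^n$. In the notation of \cite{N10}, $\bP=\bP_0^\perp$ and $\hP=\bP_0^\perp(\delta)$.

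\subsection{Deterministic bounds}

The first lemma gives the order of $\mu_{\min}$ for all undamped signals and all windows. Special cases are stated in \cite[Lemma 3.1]{N10}.

\begin{lemma}\label{l:sig}
Let the signal be undamped.

1. If there are roots on the unit circle and $m$ is the least of their multiplicities, then $\mu_{\min}\asymp NM^{2m-1}$. If there are none, then $\ln\mu_{\min}\asymp N$ for large $N$.

2. $\|\bP_0\ee_L\|\ge c_*:=(1+\sum_kb_k^2)^{-1/2}$.

3. If all roots lie on the unit circle, the entries of $\bP$ are uniformly $O(1/L)$.
\end{lemma}

The second lemma records standard bounds of Wedin and Davis--Kahan type \cite{We,DK}.

\begin{lemma}\label{l:pert}
1. For every matrix $\bE$, Hankel or not, $\|\hP-\bP\|\le2|\delta|\,\|\bE\|/\sqrt{\mu_{\min}}$.

2. Let $\bA$ be positive semidefinite of rank $d$, with range projector $\bP$ and least positive eigenvalue $\mu$. Let $\bB$ be symmetric with $2\|\bB\|<\mu$, and let $\hP$ project onto $d$ leading eigenvectors of $\bA+\bB$. Then
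\[
\frac{\|\bP_0\bB\bP\|}{2\|\bA+\bB\|}\le\|\hP-\bP\|\le\frac{\|\bP_0\bB\bP\|}{\mu-2\|\bB\|}.
\]
\end{lemma}

\section{Almost sure convergence for long signals}\label{s:as}

\subsection{The general criterion}

\begin{theorem}\label{th:main}
Let the signal be undamped. Assume either that the noise is linear and $M_N$ is nondecreasing and tends to infinity, or that the noise is white and $L$ is constant.

1. If
\begin{equation}\label{e:crit}
\sum_N\Pb\big(\eps^2>\mu_{\min}(N)\big)<\infty,
\end{equation}
then $\Delta_N\to0$ a.s.

2. If the series \eqref{e:crit} diverges, then a.s.
\[
\limsup_N\|\hP\ee_L\|=1\quad\text{and}\quad\limsup_N\Delta_N\ge c_*.
\]
If, in addition, all roots lie on the unit circle and $L\to\infty$, then $\limsup_N\Delta_N=1$ a.s.
\end{theorem}

The criterion involves neither $\delta$ nor the filter. Lemma \ref{l:sig} turns it into a moment condition.

\begin{example}
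Let the noise be linear and let $M_N\asymp N^\beta$ be nondecreasing, $0<\beta\le1$.

1. For oscillating signals, \eqref{e:crit} means $\Ex|\eps|^{2/(1+\beta)}<\infty$.

2. For a polynomial of degree $p$, it means $\Ex|\eps|^{2/(1+(2p+1)\beta)}<\infty$. Thus the subspace of a linear trend in Cauchy white noise is recovered a.s.\ exactly when $\beta>1/3$. If a sinusoid is added to the trend, the condition returns to that of item 1.

3. If all $|z|>1$, it means $\Ex\ln^+|\eps|<\infty$. No relation between the exponents is needed, in contrast to \cite[Section 3.2]{N10}.
\end{example}

\subsection{Fixed window. Precise rates}

For a fixed window, the error is determined by the last $L-1$ observations, up to constant factors and a term of iterated-logarithm order. Put
\[
S_N=\eps_K^2+\ldots+\eps_{N-1}^2,\qquad\lambda_N=\sqrt{N\ln\ln N}.
\]

\begin{theorem}\label{th:rate}
Let the signal be oscillating, the noise white with $\Ex\eps^2<\infty$, and $L$ constant. There are constants $c,C>0$ such that a.s.
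\begin{equation}\label{e:two}
cS_N-O(\lambda_N)\le N\Delta_N\le CS_N+O(\lambda_N).
\end{equation}
Consequently:

1. $\limsup_N\sqrt{N/\ln\ln N}\,\Delta_N$ is a.s.\ finite if $\Ex\,[\eps^4/\ln\ln(16+|\eps|)]<\infty$, and is a.s.\ infinite otherwise.

2. For $0<r<1/2$, $\limsup_NN^r\Delta_N$ is a.s.\ zero if $\Ex|\eps|^{2/(1-r)}<\infty$, and is a.s.\ infinite otherwise.
\end{theorem}

\begin{remark}
Student noise with four degrees of freedom, scaled to unit variance, satisfies the hypotheses of \cite[Proposition 3.5]{N10}. By item 1 it violates the conclusion for every $\delta\ne0$. The proof in \cite{N10} uses Proposition 7.3 of that paper, where a fourth moment is assumed.
\end{remark}

\section{Convergence in probability}\label{s:pr}

In this section the signal is oscillating and the window need not be monotone.

\subsection{White noise}

Let $L\le K$. An outlier at a distance of at least $L$ from both ends of the series adds its square to every diagonal entry of $\bE\bE\T$, and a multiple of $\bI$ does not move eigenvectors. For this reason \eqref{e:crit} is not needed for convergence in probability.

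\begin{theorem}\label{th:weak}
If the noise is white, $\Ex|\eps|<\infty$ and $d<L\le K$, then $\Delta_N\to0$ in probability.
\end{theorem}

No weaker moment assumption can replace $\Ex|\eps|<\infty$, even for symmetric noise.

\begin{proposition}\label{p:sharp}
Let $x_n\equiv1$ and $2\le L(N)\le N/3$. For every function $\varphi\ge0$ with $\varphi(x)=o(x)$ as $x\to\infty$, there is a symmetric white noise with $\Ex\varphi(|\eps|)<\infty$ for which $\Delta_N$ does not tend to zero in probability.
\end{proposition}

\subsection{Coloured noise}

For $|z|=1$ put $f(z)=|\sum_jc_jz^j|^2$, and let $f_{\max}$ be the maximum of $f$. Define
\[
\gamma_N=\sum_{n=0}^{N-1}\eps_n^2,\qquad t_N=\frac{\delta^2\gamma_N}{LK},\qquad
t_*=\min_{z\in Z}\frac{|A_z|^2}{f_{\max}-f(z)}\in(0,\infty].
\]

\begin{theorem}\label{th:col}
Let the noise be linear with $\Ex|\eps|<\infty$. Let $L\le K$, $L\to\infty$ and $t_*<\infty$. Then for every $\eta>0$
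\[
\Pb(t_N<t_*-\eta,\ \Delta_N>\eta)\to0,\qquad\Pb(t_N>t_*+\eta,\ \Delta_N<1-\eta)\to0.
\]
\end{theorem}

\begin{example}
Let $t_*<\infty$, let $\eps$ be symmetric $\alpha$-stable with $1<\alpha<2$, and let $L\asymp N^\beta$ with $0<\beta<1$. Then $\gamma_N/N^{2/\alpha}$ converges in law to a positive $(\alpha/2)$-stable variable $S$. Hence $\Delta_N\to0$ in probability for $\beta>2/\alpha-1$, and $\Delta_N\to1$ in probability for $\beta<2/\alpha-1$. If $L\sim\kappa N^{2/\alpha-1}$, then $\Delta_N$ converges in law to a Bernoulli variable with parameter $\Pb(\delta^2S>\kappa t_*)$.
\end{example}

\section{Applications}\label{s:app}

\subsection{Linear recurrent formulas}

The coefficient vector $R$ of the recurrence used in SSA forecasting consists of the first $L-1$ coordinates of $-\bP_0\ee_L/\|\bP_0\ee_L\|^2$. Its estimate $\widehat R$ is built from $\bI-\hP$ in the same way. Under the assumptions of Theorem \ref{th:main}, condition \eqref{e:crit} is necessary and sufficient for $\|\widehat R-R\|\to0$ a.s.

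Indeed, $\Delta_N\to0$ and $\|\bP_0\ee_L\|\ge c_*$ imply $\|\widehat R-R\|\to0$, as noted in \cite[Section 5.1]{N10}. Conversely, $\|R\|\le1/c_*$, while $\|\widehat R\|^2=\|\hP\ee_L\|^2/(1-\|\hP\ee_L\|^2)$. If \eqref{e:crit} fails, then $\widehat R$ is a.s.\ unbounded or infinitely often undefined.

\subsection{The reconstruction stage of SSA}

The reconstructed value $\widetilde x_n$ is the average of the entries of $\hP\bY$ over the antidiagonal $i+k=n$. In \cite[Section 5.3]{N10} the uniform error for random noise is reduced to a main term, whose convergence is left open.

We first bound from below the influence of one observation. The bound holds for arbitrary data.

\begin{proposition}\label{p:slope}
Let $M-1\le n\le N-M$. If the $n$th observation is changed by $t$ and the others are kept, then $\widetilde x_n$ changes by at least $d|t|/M$ in absolute value.
\end{proposition}

\begin{theorem}\label{th:rec}
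Let the signal be oscillating, the noise white, and $M_N\asymp N^\beta$ nondecreasing, $0<\beta\le1$. Then
\[
\max_{0\le n<N}|\widetilde x_n-x_n|\to0\ \text{ a.s.}\quad\Longleftrightarrow\quad\Ex|\eps|^{1/\beta}<\infty.
\]
\end{theorem}

For $\beta<1$ we have $1/\beta>2/(1+\beta)$. So for such windows there are noise series for which the subspace converges a.s.\ and the reconstruction does not.

\section{Appendix 1: Proofs}

\prf{Lemma \ref{l:sig}}
For $n\ge d$ let $\bV_n$ be the $n\times d$ matrix whose columns, indexed by $z\in Z$ and $0\le a\le\deg q_z$, have the entries
\[
n^{-1/2}(i/n)^az^i\quad(|z|=1),\qquad(n-1-i)^az^{-(n-1-i)}\quad(|z|>1),
\]
where $0\le i<n$. These columns are linearly independent. As $n\to\infty$, the matrix $\bV_n^*\bV_n$ tends to a block-diagonal limit. It has one Hilbert block for each root on the circle, and one further block equal to the Gram matrix in $\ell^2$ of the sequences $i^az^{-i}$, $|z|>1$. The limit is positive definite. So the singular values of $\bV_n$ are bounded away from $0$ and $\infty$ uniformly in $n\ge d$.

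By Taylor's formula $\bH=\bV_L\,\mathrm{diag}(\bC_z)\,\bV_K\T$, with the blocks $\bC_z$ given below. Hence $\sqrt{\mu_{\min}}\asymp\min_z\|\bC_z^{-1}\|^{-1}$.

Let $|z|=1$ and $p=\deg q_z$. Then $\bC_z=\sqrt{LK}\,(L^a\Gamma_{ab}K^b)_{a,b\le p}$, where $\Gamma_{ab}=q_z^{(a+b)}(0)/(a!\,b!)$. The entries of $\Gamma$ vanish for $a+b>p$ and are nonzero for $a+b=p$. Therefore the entries of $\Gamma^{-1}$ vanish for $a+b<p$ and are nonzero for $a+b=p$. This gives $\|\bC_z^{-1}\|\asymp(LK)^{-1/2}M^{-p}$.

Let $|z|>1$. Then $\bC_z$ is $z^{N-1}$ times the matrix $\big((-1)^{a+b}q_z^{(a+b)}(N-1)/(a!\,b!)\big)$, which has polynomial entries and a constant nonzero determinant. So $-\ln\|\bC_z^{-1}\|=N\ln|z|+O(\ln N)$. Item 1 follows.

Item 3 follows from $\bP=\bV_L(\bV_L^*\bV_L)^{-1}\bV_L^*$. For item 2, put
\begin{equation}\label{e:w}
w_n=(0,\ldots,0,-b_d,\ldots,-b_1,1)\T\in\mathbb R^n.
\end{equation}
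Then $\bP_0w_L=w_L$, so $\|\bP_0\ee_L\|\ge\ee_L\T w_L/\|w_L\|=c_*$.\qed

\prf{Lemma \ref{l:pert}}
The projectors have equal ranks, so $\|\hP-\bP\|=\|\bX\|$ with $\bX=(\bI-\hP)\bP$.

1. Writing $\sigma_j$ for the $j$th largest singular value, we have
\[
\sqrt{\mu_{\min}}\,\|\bX\|\le\|(\bI-\hP)\bH\|\le\sigma_{d+1}(\bY)+\|\delta\bE\|\le2\|\delta\bE\|.
\]

2. The non-leading eigenvalues of $\bA+\bB$ have modulus at most $\|\bB\|$. In the identity
\[
(\bA+\bB)\bX=\bX\,\bP(\bA+\bB)\bP+(\bI-\hP)\bP_0\bB\bP,
\]
the left side thus has norm at most $\|\bB\|\|\bX\|$. The first term on the right has norm at least $(\mu-\|\bB\|)\|\bX\|$. This gives the upper bound. For the lower bound, $\|\bP_0\bB\bP\|$ is the norm of the commutator $[\bA+\bB,\bP]=[\bA+\bB,\bP-\hP]$.\qed

\prf{Theorem \ref{th:main}}
We apply Proposition \ref{p:dich} with a suitable admissible sequence $a_N=g_N\sqrt{NM_N}$. By Lemma \ref{l:sig} there are three cases.

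(i) There is a root on the circle and $M\to\infty$. Take $g_N=M_N^{m-1}$, so that $a_N^2\asymp\mu_{\min}$.

(ii) There is no root on the circle. Take $g_N=e^{cN}$. For every $c>0$, both \eqref{e:crit} and $\sum\Pb(|\eps|>a_N)<\infty$ are equivalent to $\Ex\ln^+|\eps|<\infty$. We have $a_N^2=O(\mu_{\min})$ for small $c$, and $\mu_{\min}=O(a_N^2)$ for large $c$.

(iii) There is a root on the circle and $L$ is constant. Then $\mu_{\min}\asymp N$, and \eqref{e:crit} means $\Ex\eps^2<\infty$. If $\Ex\eps^2=\infty$, let $g_N$ increase to infinity so slowly that $\sum\Pb(|\eps|>a_N)=\infty$.

\smallskip
1. \emph{Sufficiency.} In cases (i) and (ii), Proposition \ref{p:dich} gives $\|\bE\|=o(\sqrt{\mu_{\min}})$ a.s., and Lemma \ref{l:pert} applies.

In case (iii) let $\bQ$ be the projector onto the row space of $\bH$. We claim that $\bE\bV_K=o(\sqrt N)$ a.s. For the columns with $|z|=1$ this follows from \eqref{e:slln} by Abel summation. The other columns are bounded in $\ell^1$, and $\max_{n<N}|\eps_n|=o(\sqrt N)$. Thus $\|\bE\bQ\|=o(\sqrt N)$.

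Put $\bH_1=\bY\bQ=\bH+\delta\bE\bQ$. For large $N$ this matrix has rank $d$, and $\sigma_d^2(\bH_1)\asymp N$. Its range projector tends to $\bP$ by Lemma \ref{l:pert}, item 1. By the strong law of large numbers,
\[
\bY\bY\T=\bH_1\bH_1\T+\delta^2\bE(\bI-\bQ)\bE\T=\bH_1\bH_1\T+\delta^2N(\Ex\eps^2)\,\bI+o(N).
\]
We discard the multiple of $\bI$ and apply Lemma \ref{l:pert}, item 2, with $\bA=\bH_1\bH_1\T$.

\smallskip
2. \emph{Necessity.} Write $\bY=\bH+\tau\ee_L\ee_K\T+\delta\bE'$ with $\tau=\delta\eps_{N-1}$. In all three cases Proposition \ref{p:dich} a.s.\ provides a subsequence along which $\sqrt{\mu_{\min}}+\|\bE'\|=o(|\tau|)$.

The matrix $\bH$ lies within $\sqrt{\mu_{\min}}$ of a matrix of rank $d-1$, and $\tau\ee_L\ee_K\T$ has rank one. Hence $\sigma_{d+1}(\bY)=o(|\tau|)$ along the subsequence. The vector $w_K$ of \eqref{e:w} has fixed norm and satisfies $\bH w_K=0$. Therefore
\[
\bY w_K=\tau\ee_L+o(|\tau|),\qquad\|(\bI-\hP)\bY w_K\|\le\sigma_{d+1}(\bY)\|w_K\|=o(|\tau|).
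\]
It follows that $(\bI-\hP)\ee_L\to0$, and so $\Delta_N\ge\|\bP_0\ee_L\|-o(1)$, along the subsequence. Items 2 and 3 of Lemma \ref{l:sig} finish the proof.\qed

\prf{Theorem \ref{th:rate}}
By Stout's theorem \cite{St}, the partial sums of a stationary ergodic square-integrable martingale difference sequence are a.s.\ $O(\lambda_N)$. This applies to $\eps_n\eps_{n+h}$ for $h\ge1$.

It also gives $\sum_{n<N}\eps_nz^n=O(\lambda_N)$ for $|z|=1$. To see this, take $\zeta$ independent of the noise and uniformly distributed on the closed group generated by $z$, and apply the theorem to the real and imaginary parts of $\eps_n\zeta z^n$. These sequences are ergodic because the product of an ergodic rotation and a Bernoulli shift is ergodic.

So all entries of $\bH\bE\T$ and all off-diagonal entries of $\bE\bE\T$ are $O(\lambda_N)$. The $i$th diagonal entry of $\bE\bE\T$ is $\gamma_{K+i}-\gamma_i$. Hence
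\[
\bY\bY\T=\bH\bH\T+\delta^2\gamma_K\bI+\delta^2\bD+O(\lambda_N),\qquad\bD=\mathrm{diag}(\gamma_{K+i}-\gamma_K)_{0\le i<L}.
\]
Here $\|\bD\|=S_N=o(N)$ a.s., and the positive eigenvalues of $\bH\bH\T$ are of order $N$. By Lemma \ref{l:pert}, item 2, inequality \eqref{e:two} will follow from
\begin{equation}\label{e:D}
\|\bP_0\bD\bP\|\ge c\|\bD\|.
\end{equation}

The matrix $\bD$ belongs to the closed cone of diagonal matrices whose entries are nondecreasing and start with $0$, and $\bP$ does not depend on $N$. By compactness it is enough to show that $\bP_0\bD\bP\neq0$ for every nonzero $\bD$ in this cone.

Suppose the contrary. Then $\bP$ commutes with $\bD$, and hence with the projector $\boldsymbol\Pi$ onto $\ker\bD$. This is the projector onto the first $j$ coordinates for some $0<j<L$. Shift the nonzero block of $w_L$ so that its first entry lies among these coordinates and its last entry does not. The resulting vector $w$ satisfies $\bP w=0$, so $\bP\boldsymbol\Pi w=0$. But $\boldsymbol\Pi w$ is nonzero and is supported on at most $d$ consecutive coordinates. This is impossible, since a solution of the LRF can take arbitrary values on $d$ consecutive coordinates. Thus \eqref{e:D} and \eqref{e:two} hold.

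Finally, let $y_N=\lambda_N$ or $y_N=N^{1-r}$. The convergence of $\sum\Pb(\eps^2>Cy_N)$ does not depend on $C>0$ and is equivalent to the moment condition of item 1 or item 2, respectively. By the Borel--Cantelli lemmas, $\limsup S_N/y_N$ is a.s.\ $0$ if this series converges and a.s.\ $\infty$ if it diverges.\qed

\prf{Theorem \ref{th:weak}}
By Proposition \ref{p:gram}, $\bY\bY\T=\bH\bH\T+\delta^2\gamma_N\bI+o_P(LK)$. Since $\mu_{\min}\asymp LK$, Lemma \ref{l:pert}, item 2, applies.\qed

\prf{Proposition \ref{p:sharp}}
Put $X_0=0$ and $N_0=3$. Choose successively $N_k\ge2N_{k-1}$ so large that $X_k=k(1+X_{k-1})^2N_k$ satisfies $\varphi(X_k)\le2^{-k}N_k$. If the window is unbounded, require also $L(N_k)\ge(kX_{k-1})^4$. Let $\eps$ take each of the values $\pm X_k$ with probability $1/(2N_k)$, and vanish otherwise. Then $\Ex\varphi(|\eps|)<\infty$.

Take $N=N_k$ and $\tau=|\delta|X_k$. With probability bounded away from zero, exactly one index $n<N$ has $|\eps_n|>X_{k-1}$, and moreover $N/3\le n\le2N/3$ and $\delta\eps_n=-\tau$. Condition on this event and on $n$. The other noise values are then independent, symmetric and bounded by $X_{k-1}$.

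Write $\bY=\bY_0-\tau\bJ$, where $\bJ$ is the indicator matrix of the $n$th antidiagonal. Since $\bJ\bJ\T=\bI$, the projector $\hP$ is a leading eigenprojector of
\[
\bA=\bY_0\bY_0\T-\tau\bG,\qquad\bG=\bY_0\bJ\T+\bJ\bY_0\T=2L\bP+\delta(\bX+\bX\T).
\]
Here $\bX$ has zero diagonal and off-diagonal entries $\eps_{n+i-j}$. By the choice of $X_k$, we have $\|\bY_0\|^2=o(\tau L)$.

The sequence $\|\bG\|/L$ is tight. This is clear for a bounded window. Otherwise we reverse the columns of $\bX$ and use (H1), (H3) of Appendix 2. Products at a fixed lag are orthogonal, so $\Ex\|\bX\|^2\le5X_{k-1}^2L^{3/2}=o(L^2)$.

Put $\psi(\bA)=\mathrm{tr}(\bP\bA)-\mathrm{tr}(\bA)/L$. The variable $\psi(\bG)-2(L-1)$ is symmetric. So for some constant $C\ge1$, with conditional probability at least $1/4$, we have $\psi(\bG)\ge L$ and $\|\bG\|\le CL$. For large $k$ this gives $\psi(\bA)\le-\tau L/2$ and $\|\bA\|\le2C\tau L$. On the other hand, $\mathrm{tr}(\hP\bA)\ge\mathrm{tr}(\bA)/L$, so
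\[
\psi(\bA)\ge\mathrm{tr}\big((\bP-\hP)\bA\big)\ge-2\Delta_N\|\bA\|.
\]
Thus $\Delta_{N_k}\ge1/(8C)$ with probability bounded away from zero.\qed

\prf{Theorem \ref{th:col}}
The vectors $u_z=L^{-1/2}(1,z,\ldots,z^{L-1})\T$, $z\in Z$, form an asymptotically orthonormal basis of the complexified signal subspace, and $\bH\bH\T/(LK)=\sum_z|A_z|^2u_zu_z^*+o(1)$.

The matrix $\bS$ of Proposition \ref{p:gram} is Toeplitz with symbol $f$, whose Fourier series converges absolutely. Hence $\bS u_z=f(z)u_z+o(1)$. By Szeg\H{o}'s theorem the $2d$ largest eigenvalues of $\bS$ tend to $f_{\max}$. By interlacing, so do the $d$ largest eigenvalues of $\bP_0\bS\bP_0$.

Proposition \ref{p:gram} shows that $\bX=\bY\bY\T/(LK(1+t_N))$ differs by $o_P(1)$ from
\[
\bX_0=\sum_z\theta_zu_zu_z^*+\frac{t_N}{1+t_N}\,\bP_0\bS\bP_0,\qquad\theta_z=\frac{|A_z|^2+t_Nf(z)}{1+t_N}.
\]
The matrix $\bX_0$ commutes with $\bP$. Its eigenvalues on the signal subspace are $\theta_z+o(1)$. Its $d$ largest eigenvalues on the complement are $\theta+o(1)$, where $\theta=t_Nf_{\max}/(1+t_N)$. These remainders are uniform in $t_N$.

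If $t_N<t_*-\eta$, then $\min_z\theta_z-\theta\ge c(\eta)>0$. So $\bP$ is the leading eigenprojector of $\bX_0$, with a gap bounded below, and the Davis--Kahan theorem \cite{DK} gives $\Delta_N=o_P(1)$ on this event.

If $t_N>t_*+\eta$, then $\theta-\theta_z\ge c(\eta)>0$ for a root $z$ that attains $t_*$. The $d$ leading eigenvalues of $\bX$ are at least $\theta-o_P(1)$, while $\|(\bX-\theta_z\bI)u_z\|=o_P(1)$. Hence on this event $\|\hP u_z\|=o_P(1)$, and $\Delta_N\ge1-\|\hP u_z\|$.\qed

\prf{Proposition \ref{p:slope}}
Transposing if necessary, assume $L=M$. Let $\bJ$ be the indicator matrix of the $n$th antidiagonal, so that $\bJ\bJ\T=\bI$. For every orthogonal projector $\boldsymbol\Pi$ of rank $d$, in the Frobenius norm and inner product,
\[
\|\boldsymbol\Pi(\bY+t\bJ)\|_F^2=\|\boldsymbol\Pi\bY\|_F^2+2t\langle\boldsymbol\Pi\bY,\bJ\rangle+t^2d.
\]
The new projector $\hP'$ maximizes the left side, and $\hP$ maximizes the first term on the right. Hence $t\langle\hP'\bY,\bJ\rangle\ge t\langle\hP\bY,\bJ\rangle$. Since $M\widetilde x_n=\langle\hP\bY,\bJ\rangle$ and $M\widetilde x_n'=\langle\hP'\bY,\bJ\rangle+td$, we get $tM(\widetilde x_n'-\widetilde x_n)\ge t^2d$.\qed

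\prf{Theorem \ref{th:rec}}
1. \emph{Necessity.} Suppose that the error tends to zero a.s.\ and that $\Ex|\eps|^{1/\beta}=\infty$. Take $N=2n+1$, so that Proposition \ref{p:slope} applies to the index $n$. Let $\widetilde x_n'$ be computed with $\eps_n$ replaced by an independent copy $\eps_n^*$. Put
\[
B_n=\{|\eps_n|>(1+2/|\delta|)M\},\qquad G_n=\{|\eps_n^*|\le M,\ |\widetilde x_n'-x_n|\le1\}.
\]
The events $B_n$ are independent and $\sum\Pb(B_n)=\infty$. The event $G_n$ is independent of $B_n$, and $\Pb(G_n)\to1$. So $F_n=B_n\cap G_n$ satisfies $\Pb(F_n)\sim\Pb(B_n)$, and $\Pb(F_n\cap F_l)\le\Pb(B_n)\Pb(B_l)$ for $n\ne l$. The Kochen--Stone lemma \cite{KS} gives
\[
\Pb(F_n\text{ infinitely often})\ge\limsup_k\frac{\big(\sum_{n\le k}\Pb(F_n)\big)^2}{\sum_{n,l\le k}\Pb(F_n\cap F_l)}=1.
\]
On $F_n$ we have $|\widetilde x_n-\widetilde x_n'|>2$, and so $|\widetilde x_n-x_n|>1$. This is a contradiction.

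\smallskip
2. \emph{Sufficiency.} All statements below hold a.s. Since $\sqrt{NM}\ge M$, Proposition \ref{p:dich} with $g_N=1$ gives $\|\bE\|=o(\sqrt{LK})$. Let $\bQ,\hQ$ be the analogues of $\bP,\hP$ for the transposed matrices. By Lemma \ref{l:pert}, $\hP-\bP\to0$ and $\hQ-\bQ\to0$.

Let $|v|_2$ be the root mean square of the coordinates of $v$, and $|v|_\infty$ their maximal modulus. By \eqref{e:av1}, for every $\eta>0$ there is $\Lambda$ such that, for large $N$ and all $v$,
\begin{equation}\label{e:ui}
|\bE v|_\infty/K\le\Lambda|v|_2+\eta|v|_\infty.
\end{equation}
The same holds for $\bE\T/L$. Since the signal is bounded, it also holds for $\bY/K$ and $\bY\T/L$.

Normalize the leading singular vectors of $\bY$ by $|u_j|_2=|v_j|_2=1$, $j\le d$. Then $\bY v_j/K=s_ju_j$ and $\bY\T u_j/L=s_jv_j$, where $s_j=\sigma_j(\bY)/\sqrt{LK}\ge s_0>0$ for large $N$. Taking $\eta=s_0/2$, we get
\[
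s_0(|u_j|_\infty+|v_j|_\infty)\le2\Lambda+\tfrac12s_0(|u_j|_\infty+|v_j|_\infty).
\]
Thus $|u_j|_\infty$ and $|v_j|_\infty$ are bounded.

The vector $\bQ v_j$ is a combination of the vectors $(z^k)_{k<K}$, $z\in Z$, with bounded coefficients. So $|\bE\bQ v_j|_\infty=o(K)$ by \eqref{e:av2}. The vector $(\bI-\bQ)v_j$ is bounded in $|\cdot|_\infty$ and tends to zero in $|\cdot|_2$. So $|\bE(\bI-\bQ)v_j|_\infty=o(K)$ by \eqref{e:ui}. Hence $|\bE v_j|_\infty=o(K)$, and in the same way $|\bE\T u_j|_\infty=o(L)$.

Now $s_j(\bI-\bQ)v_j=\delta(\bI-\bQ)\bE\T u_j/L$, and the entries of $\bQ$ are $O(1/K)$. It follows that $|(\bI-\bQ)v_j|_\infty\to0$. Since $\hP\bY=\bY\hQ$ and $\hQ=\sum_jv_jv_j\T/K$,
\[
\hP\bY-\bH=\delta\sum_j\frac{\bE v_j}{K}\,v_j\T+\sum_j\frac{\bH v_j}{K}\big((\bI-\bQ)v_j\big)\T-\bH(\bQ-\hQ)\bQ.
\]
The entries of the two sums tend to zero uniformly. So do those of the last term, because the rows of $\bH$ have norm $O(\sqrt K)$ and the columns of $\bQ$ have norm $O(1/\sqrt K)$. Averaging over antidiagonals completes the proof.\qed

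\section{Appendix 2. Trajectory matrices of heavy-tailed series}

For a summable real sequence $\xi$ on $\mathbb Z$, consider the matrix $(\xi_{i+k})$ with rows $0\le i<\ell$ and columns $k\in\mathbb Z$. Let $h_\ell(\xi)$ be its spectral norm, and let $\bT_\ell(\xi)$ be the Gram matrix of its rows. This Gram matrix is Toeplitz and has norm $h_\ell^2(\xi)$. We use three elementary facts.
\begin{itemize}
\item[(H1)] $h_\ell$ is a shift-invariant norm, and $h_\ell(\xi)\le\sum|\xi_n|$. The $L\times K$ trajectory matrix of any segment of $\xi$ has norm at most $h_M(\xi)$, because this matrix or its transpose is a submatrix of the one above with $\ell=M$.
\item[(H2)] $h_M^2(\xi)/M\le2h_\ell^2(\xi)/\ell$ for $\ell\le M$. Indeed, the $M$ rows split into at most $2M/\ell$ groups of at most $\ell$ consecutive rows.
\item[(H3)] $\|\bT_\ell(\xi)-(\sum\xi_n^2)\bI\|\le2\sum_{0<h<\ell}|\sum_n\xi_n\xi_{n+h}|$.
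\end{itemize}
We write $\xi^{[N]}$ for $(\xi_0,\ldots,\xi_{N-1})$ extended by zeros. For a level $\Lambda$ we put $\eps_n'=\eps_n\mathbf 1\{|\eps_n|\le\Lambda\}$ and $\eps_n''=\eps_n-\eps_n'$.

If $\Ex\eps=0$, then $\eps$ is the sum of a bounded centred variable and a variable with arbitrarily small first absolute moment. Applying the strong law to each part, we get
\begin{equation}\label{e:slln}
\sum_{n<N}\eps_nz^n=o(N)\quad\text{a.s., for each $z$ with }|z|=1.
\end{equation}

\subsection{A dichotomy for the norm}

Call $a_N=g_N\sqrt{NM_N}$ \emph{admissible} if $g_N\ge1$ and $M_N$ are nondecreasing, $1\le M_N\le N$, and $g_N^2M_N\to\infty$. Such a sequence increases and satisfies $a_{kN}\ge\sqrt k\,a_N$. Therefore the convergence of $\sum\Pb(|\eps|>Ca_N)$ does not depend on $C>0$.

\begin{proposition}\label{p:dich}
Let the noise be linear and let $a_N$ be admissible. Put $\bE'=\bE-\eps_{N-1}\ee_L\ee_K\T$.

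1. If $\sum\Pb(|\eps|>a_N)<\infty$, then $\|\bE\|=o(a_N)$ a.s.

2. Otherwise $\limsup_N|\eps_{N-1}|/(a_N+\|\bE'\|)=\infty$ a.s.
\end{proposition}

\begin{proof}
1. \emph{Reduction to white noise.} For $0\le n<N$ we have $e_n=(c*\eps^{[N]})_n+r_n$, where $r_n=\sum_{j>n}c_j\eps_{n-j}$. For a finite filter, $r_n$ eventually vanishes. Otherwise
\[
\sum_n(n+1)^{-1/2}\,\Ex|r_n|\le2\,\Ex|\eps|\sum_j\sqrt j\,|c_j|<\infty,
\]
and Kronecker's lemma gives $\sum_{n<N}|r_n|=o(\sqrt N)$ a.s. By (H1),
\[
\|\bE\|\le h_M(\eps^{[N]})\sum_j|c_j|+o(\sqrt N).
\]
It remains to show that $h_M(\eps^{[N]})=o(a_N)$.

\emph{The bounded part.} If $g_N\to\infty$, then (H2) with $\ell=1$ gives $h_M^2(\eps'^{[N]})\le2\Lambda^2NM=o(a_N^2)$.

If $g_N$ is bounded, then $M\to\infty$ and $a_N=O(N)$. Hence $\Ex|\eps|<\infty$, and so $\Ex\eps=0$. For fixed $\ell$, the strong law gives $\lim h_\ell^2(\eps'^{[N]})/N\le\Lambda^2+\ell(\Ex\eps')^2$. Using (H2) and letting $\ell\to\infty$, we get
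\[
\limsup_N h_M^2(\eps'^{[N]})/a_N^2\le2(\Ex\eps')^2,
\]
which tends to zero as $\Lambda\to\infty$.

\emph{The large part.} Let $\bar a_k,\bar g_k,\bar M_k$ denote the values at $N=2^k$, and put $\nu=\min\{j\ge0:|\eps|\le\bar a_j\}$. By Cauchy condensation, $\sum2^k\Pb(|\eps|>\bar a_k)<\infty$. Thus $\Ex2^\nu<\infty$, and a.s.\ $\max_{n<2^{k+1}}|\eps_n|\le\bar a_k$ for large $k$. For given $k$ put
\[
\zeta_n=|\eps_n''|\,\mathbf 1\{|\eps_n|\le\bar a_k\},\qquad W_k=\sum_{0\le s<t<2^{k+1},\ t-s<\bar M_k}\zeta_s\zeta_t.
\]
By (H2) and (H3), for large $k$ and $2^k\le N<2^{k+1}$,
\begin{equation}\label{e:dy}
h_M^2(\eps''^{[N]})/a_N^2\le2\,(\gamma_{2^{k+1}}+2W_k)/\bar a_k^2.
\end{equation}

We use Feller's theorem \cite{Fe} in the following form: if $X_n\ge0$ are i.i.d., $y_n/n$ is nondecreasing and unbounded, and $\sum\Pb(X_1>y_n)<\infty$, then $X_1+\ldots+X_n=o(y_n)$ a.s. (For $\Ex X_1<\infty$ this is the ordinary strong law.) Applied to the $\eps_n^2$ with even and with odd indices, it gives $\gamma_{2N}=o(a_N^2)$.

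Since $\bar M_\nu\le2^\nu$, on the event $\{\nu\le k\}$ we have
\[
|\eps|\le\bar g_k2^\nu,\qquad\eps^2\le\bar g_k^2\,(2^k\bar M_k)^{1/2}\;2^\nu2^{(\nu-k)/2}.
\]
Put $\theta=\Ex[2^\nu;\,|\eps|>\Lambda]$ and $\omega_k=\Ex[2^\nu2^{(\nu-k)/2};\,\nu\le k]$. Then $\sum_k\omega_k\le4\,\Ex2^\nu<\infty$, and
\[
\Ex\zeta_0\le\theta\bar g_k,\qquad\Ex\zeta_0^2\le\bar g_k^2(2^k\bar M_k)^{1/2}\omega_k.
\]
The sum $W_k$ has at most $2^{k+1}\bar M_k$ terms, and each term shares an index with at most $4\bar M_k$ others. Hence $\Ex W_k\le2\theta^2\bar a_k^2$, and
\[
\operatorname{Var}W_k\le2^{k+1}\bar M_k\big((\Ex\zeta_0^2)^2+4\bar M_k\,\Ex\zeta_0^2\,(\Ex\zeta_0)^2\big)\le\bar a_k^4\,(2\omega_k^2+8\theta^2\omega_k).
\]
Chebyshev's inequality and the Borel--Cantelli lemma give $\limsup W_k/\bar a_k^2\le2\theta^2$ a.s. So the upper limit of \eqref{e:dy} is at most $8\theta^2$. This tends to zero as $\Lambda\to\infty$, and item 1 is proved.

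\smallskip
2. Fix $\eta\in(0,1)$. Let $y_N$ be the least number with $\Pb(\|\bE'\|>y_N)\le\eta$. Put
\[
\tilde g_N=\max\Big(g_N,\ \max_{n\le N}y_n/\sqrt{nM_n}\Big),\qquad\tilde a_N=\tilde g_N\sqrt{NM_N}.
\]
This sequence is admissible, and $\tilde a_N\ge\max(a_N,y_N)$.

We claim that $\sum\Pb(|\eps|>\tilde a_N)=\infty$. Suppose not. Then item 1 gives $\|\bE'\|/\tilde a_N\to0$ in probability, so $y_N=o(\tilde a_N)$. Hence $y_n/\sqrt{nM_n}\le\tilde g_n/2$ for large $n$, and $\tilde g_N\le\max(g_N,C_0,\tilde g_N/2)$ for a constant $C_0$. Thus $\tilde a_N=O(a_N)$, which contradicts $\sum\Pb(|\eps|>a_N)=\infty$.

Fix $C>0$, and put $B_N=\{|\eps_{N-1}|>2C\tilde a_N\}$ and $G_N=\{\|\bE'\|\le y_N\}$. The $B_N$ are independent, and $\sum\Pb(B_N)=\infty$. Since $\bE'$ depends only on the $\eps_n$ with $n\le N-2$, the event $G_N$ is independent of $(B_n)_{n\ge N}$. Splitting according to the last $B_N$ that occurs, we get
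\[
\Pb\Big(\bigcup_{N=k}^l(B_N\cap G_N)\Big)\ge(1-\eta)\,\Pb\Big(\bigcup_{N=k}^lB_N\Big)\to1-\eta\qquad(l\to\infty).
\]
So with probability at least $1-\eta$, infinitely many $B_N\cap G_N$ occur. On each of them $|\eps_{N-1}|>C(a_N+\|\bE'\|)$. Since $\eta$ and $C$ are arbitrary, item 2 follows.
\end{proof}

\subsection{The Gram matrix}

\begin{proposition}\label{p:gram}
Let the noise be linear with $\Ex|\eps|<\infty$, let $L\le K$, and put $\bS=\bT_L(c)$. Then
\[
\|\bE\bE\T-\gamma_N\bS\|=o_P(LK+\gamma_N).
\]
For white noise, $\bS=\bI$ and the remainder is $o_P(LK)$. For an oscillating signal, $\|\bH\bE\T\|=o_P(LK)$.
\end{proposition}

\begin{proof}
Write $\eps_n=\xi_n+\zeta_n$, where $\xi_n$ is a bounded centred function of $\eps_n$ and $\Ex|\zeta_n|\le\eta$. For $h\ge1$ the products $\xi_n\xi_{n+h}$ are orthogonal. Hence
\[
\Ex\Big|\sum_{0\le n<N-h}\eps_n\eps_{n+h}\Big|\le\sqrt N\,\Ex\xi_0^2+N\eta\,(2\,\Ex|\eps|+\eta).
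\]
As $\eta$ is arbitrary, the left side is $o(N)$ uniformly in $h$. By (H3), for any $\ell=\ell(N)$,
\begin{equation}\label{e:toe}
\bT_\ell(\eps^{[N]})=\gamma_N\bI+o_P(N\ell).
\end{equation}

If $c_j=0$ for $j>q$, then $\bT_L(c*\eps^{[N]})=\bC\,\bT_{L+q}(\eps^{[N]})\,\bC\T$, where the $L\times(L+q)$ convolution matrix $\bC$ satisfies $\bC\bC\T=\bS$ and $\|\bC\|\le\sum|c_j|$. For a general filter, dropping the terms with $j>q$ changes $c*\eps^{[N]}$ by at most $h_L(\eps^{[N]})\sum_{j>q}|c_j|$ in the norm $h_L$, and changes $\bS$ by $O(\sum_{j>q}|c_j|)$. Also, the $\ell^1$ distance between $e^{[N]}$ and $c*\eps^{[N]}$ has mean at most $2\,\Ex|\eps|\sum\min(j,N)|c_j|=o(\sqrt N)$. Letting first $N\to\infty$ and then $q\to\infty$, we get from \eqref{e:toe}, for any $L\le N$,
\begin{equation}\label{e:toe2}
\bT_L(e^{[N]})=\gamma_N\bS+o_P(NL+\gamma_N).
\end{equation}

The difference $\bT_L(e^{[N]})-\bE\bE\T$ is the sum of the contributions of the columns $k<0$ and of the columns $k\ge K$. These involve only the first $L$ and the last $L$ terms of the series, respectively. By stationarity, each contribution is bounded in norm by a variable distributed as $h_L^2(e^{[L]})$. Since $\gamma_L\le\max_{n<L}|\eps_n|\sum_{n<L}|\eps_n|=o(L^2)$ a.s., relation \eqref{e:toe2} with $N=L$ shows that this variable is $o_P(L^2)$ as $L\to\infty$. For bounded $L$ it is $O_P(1)$. Passing to subsequences, we see that it is always $o_P(LK)$. Together with \eqref{e:toe2} and \eqref{e:toe}, this proves the first two assertions.

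Finally, the representation $e_n=(c*\eps^{[N]})_n+r_n$ and \eqref{e:slln} give $\max_{l\le N}|\sum_{n<l}e_nz^n|=o(N)$ a.s.\ for $z\in Z$. So the entries of the $L\times L$ matrix $\bH\bE\T$ are uniformly $o(N)$, and $K\ge N/2$.
\end{proof}

\subsection{Moving averages}

The last lemma is a variant of Chow's law of large numbers for delayed sums \cite{Ch}.

\begin{lemma}
Let $M_N\asymp N^\beta$ be nondecreasing, $0<\beta\le1$, and let $\Ex\eps=0$ and $\Ex|\eps|^{1/\beta}<\infty$. Let $I$ range over the integer intervals in $[0,N)$ of length $|I|\ge M_N$. Then for each $\Lambda$ and each $z$ with $|z|=1$, a.s.
\begin{gather}
\limsup_N\max_I\frac1{|I|}\sum_{n\in I}|\eps_n''|\le6\,\Ex|\eps''|,\label{e:av1}\\
\max_I\frac1{|I|}\Big|\sum_{n\in I}\eps_nz^n\Big|\to0.\label{e:av2}
\end{gather}
\end{lemma}

\begin{proof}
Put $p=1/\beta$ and $U_n=\sum_{i<n}|\eps_i''|$, and fix $y>\Ex|\eps''|$. Since $p\ge1$ and $\Ex|\eps''|^p<\infty$, the Baum--Katz theorem \cite{BK} gives $\sum_nn^{p-2}\,\Pb(U_n>ny)<\infty$.

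Let $\ell_k=M_{2^k}$. For $\ell_k\le n\le2\ell_k$ we have $\Pb(U_{\ell_k}>2\ell_ky)\le\Pb(U_n>ny)$, and each $n$ lies in a bounded number of these ranges. Hence
\[
\sum_k\ell_k^{p-1}\,\Pb(U_{\ell_k}>2\ell_ky)<\infty.
\]
Cover $[0,2^{k+1})$ by $O(\ell_k^{p-1})$ consecutive blocks of length $\ell_k$. By the Borel--Cantelli lemma, for large $k$ the sum of $|\eps_n''|$ over each block is at most $2\ell_ky$. For $2^k\le N<2^{k+1}$, an interval $I$ meets at most $3|I|/\ell_k$ blocks. This proves \eqref{e:av1}.

Hoeffding's inequality and a union bound over at most $N^2$ intervals give \eqref{e:av2} with $\eps_n'-\Ex\eps'$ in place of $\eps_n$. By \eqref{e:av1}, the remaining part contributes at most $7\,\Ex|\eps''|$ to the upper limit. It remains to let $\Lambda\to\infty$.
\end{proof}

\end{document}
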